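\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Averaging Proof for Dynamic Tolling on Parallel Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Why do slowly adjusted marginal-cost tolls keep randomly arriving selfish travelers close to the social optimum? For parallel links with logit route choice, Maheshwari, Kulkarni, Wu and Sastry bounded the long-run mean-square distance to the entropy-regularized optimum by $O(\mu+a/\mu)$, where $\mu$ is the mean discharge rate and $a>0$ is the toll stepsize. Their argument uses cooperative dynamical systems and two-timescale stochastic approximation. We give a short proof that uses neither. Once the noise is subtracted, a step of the dynamics replaces the errors in costs and tolls by weighted averages of one another, up to small terms, and two scalar inequalities finish the proof. Latencies are strictly increasing and convex with locally Lipschitz derivatives. The mean total load, a bound on the long-run load and the relative noise level are held fixed. When $\mu$ and $a/\mu$ are below a constant, the proof gives the better bound $O(\mu)$.
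\end{abstract}

\maketitle

\section{Introduction}

A toll equal to the delay that a traveler imposes on others aligns selfish routing with the social objective. On a real road this delay fluctuates as vehicles enter and leave, while posted prices should move slowly. A natural compromise is to charge a running average of the delay. Loads and tolls then form a noisy feedback loop, and one has to show that the loop settles near the optimum.

Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS} studied this scheme on parallel links with logit route choice. They showed that the mean dynamics has a single fixed point, whose load minimizes an entropy-regularized total latency \cite[Theorem 3.3]{MKWS}. Their main result is that the long-run mean-square distance to this point is $O(\mu+a/\mu)$, where $\mu$ and $a$ are the stepsizes of the load and toll updates \cite[Theorem 3.8]{MKWS}. Their proof studies the equilibrium load as a function of the toll, using variational inequalities, the implicit function theorem and Brouwer's theorem. It applies Hirsch's theorem on cooperative systems \cite{Hirsch} to a fast and a slow differential equation, and then takes the error bound from two-timescale stochastic approximation \cite[Chapter 9]{BorkarBook}.

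We prove both theorems directly, with one-variable calculus and second moments. The latencies are strictly increasing and convex, with locally Lipschitz derivatives. The constant in $O(\cdot)$ depends on the network, the logit parameter, the mean total load, a bound on the long-run load and the relative noise level. We also find that the term $a/\mu$ can be dropped once $\mu$ and $a/\mu$ are below a constant. If arrivals and discharges are independent, the remaining bound is tight up to a constant factor.

The proof of the error bound has three steps. \emph{(i)} We subtract from the load a moving average of the noise, whose mean square is $O(\mu)$. \emph{(ii)} We describe the state by costs and tolls instead of loads and tolls. Up to small terms, each cost error then moves toward an average of the cost errors and toward its own toll error. Each toll error moves toward its own cost error and toward zero. \emph{(iii)} Averaging does not increase a maximum. This gives one inequality for the largest toll error, and one for the amount by which the largest cost error exceeds it. These steps involve no differential equation, and no equilibrium other than the fixed point itself.

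Later work extends the scheme to arc-based traffic models \cite{Chiu} and to incentives in general games \cite{MKWS2}, the latter again through a fast and a slow differential equation. Como and Maggistro \cite{CM} treat flow-dependent tolls in a deterministic network model. There are also general mean-square bounds for nonlinear two-timescale iterations \cite{Chandak,CHB,LBG}. In particular, Chandak, Haque and Bambos \cite{CHB} show, for contractive maps and decreasing stepsizes, that a small fixed stepsize ratio suffices when the slow update is noiseless. This anticipates the disappearance of $a/\mu$ here. A proof along those lines would need the general theorem together with a verification of its stability hypotheses.

Several of our ingredients are borrowed. The link between logit equilibrium and entropy-regularized optimization is due to Fisk \cite{Fisk}; see Yang \cite{Yang} for marginal-cost tolls in that setting. Uniqueness of the fixed point is deduced from uniqueness of the social optimum in \cite[Proposition 3.1]{MKWS2}. Step \emph{(i)} is a known device \cite{Tsitsiklis,BC}, which Chandak \cite{Chandak} applied to the slow variable of a two-timescale iteration. Step \emph{(iii)} combines the maximum principle for consensus iterations \cite{Moreau} with a standard small-gain argument. The signs in step \emph{(ii)} reflect the cooperativity exploited in \cite{BorkarCoop,MKWS}. Our contribution is the choice of coordinates in which these signs control loads and tolls together, and the resulting pair of inequalities.

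Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:results} states the results and derives the error bound from three lemmas. Sec.~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains the remaining proofs.

\subsection*{Notations}
Let $[R]=\{1,\dots,R\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. When the step $n$ is understood, $V$ stands for $V(n)$ and $V^+$ for $V(n+1)$.

\section{Model}\label{sec:model}

The model is that of \cite{MKWS}. There are $R$ parallel links. The latency $\ell_i:[0,\infty)\to[0,\infty)$ of link $i$ is strictly increasing, convex and differentiable, and $\ell_i'$ is locally Lipschitz. Hence $\ell_i'>0$ on $(0,\infty)$, and the marginal-cost toll
\[
g_i(s):=s\,\ell_i'(s)
\]
is nonnegative, nondecreasing and locally Lipschitz. We write $g(x)=(g_i(x_i))_{i\in[R]}$.

At step $n$, link $i$ carries the load $X_i(n)$ and charges the toll $P_i(n)$. The initial values $X(0)\in[0,\infty)^R$ and $P(0)\in\R^R$ are arbitrary. The arrivals $\zeta(n)\in[0,\bar\lambda]$ are i.i.d.\ with mean $\lambda>0$. The discharged fractions $\xi_i(n)\in[\underline\mu,1]$, where $\underline\mu>0$, are i.i.d.\ with mean $\mu$. The draws at each step are independent of all earlier draws. The long-run mean total load is $D:=\lambda/\mu$.

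Arrivals split among the links by a logit rule with parameter $\beta\ge0$, applied to latency plus toll. Link $i$ receives the fraction $h_i/D$, where
\[
h_i(x,p):=D\,\frac{e^{-\beta(\ell_i(x_i)+p_i)}}{\sum_{j}e^{-\beta(\ell_j(x_j)+p_j)}}.
\]
With toll stepsize $a\in(0,1]$, the dynamics is
\begin{align}
X_i^+&=(1-\xi_i^+)X_i+\zeta^+h_i(X,P)/D, \tag{Update-$X$}\label{eq:X}\\
P_i^+&=(1-a)P_i+a\,g_i(X_i). \tag{Update-$P$}\label{eq:P}
\end{align}
Separating the mean from the fluctuation in \eqref{eq:X} gives
\begin{equation}\label{eq:M}
\begin{aligned}
X^+&=(1-\mu)X+\mu\,h(X,P)+\mu M^+,\\
M_i^+&:=h_i(X,P)\,(\zeta^+/\lambda-1)-X_i\,(\xi_i^+/\mu-1),
\end{aligned}
\end{equation}
where $M^+$ has mean zero given the past. The relative noise level is
\[
\sigma^2:=\Var(\zeta/\lambda)+\Var(\xi_1/\mu).
\]
Fix a number $B>\bar\lambda/\underline\mu$; note that $B>D$. Throughout, a \emph{constant} is a positive number that depends only on $R$, $\beta$, the latencies, $D$ and $B$.

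\begin{remark}[Comparison of hypotheses]
The Lipschitz property of $\ell_i'$ is not listed in the model of \cite{MKWS}, but is used there in the proof of Lemma 3.10. We need it only near the optimal load. The dependence of $O(\cdot)$ on the data is left implicit in \cite{MKWS}: $D$ enters through $h$, and the bounds on the load and the noise enter through conditions (C2) and (C3) of Lemma 3.9.

The noise term printed in \cite[(2.6)]{MKWS} is $h_i\,(\zeta^+-\lambda)-X_i\,(\xi_i^+-\mu)$, without the normalization in \eqref{eq:M}. Taking that formula as the definition amounts to replacing $\zeta$ by $\lambda(1+\zeta-\lambda)$ and $\xi_i$ by $\mu(1+\xi_i-\mu)$. For $\mu<\min(1,1/D)$ this is again an instance of the model above, so both readings are covered.
\end{remark}

\section{Main Results}\label{sec:results}

Sec.~\ref{sec:fixed} identifies the fixed point. Sec.~\ref{sec:conv} bounds the distance of the stochastic dynamics from it.

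\subsection{Continuous-time dynamical system}\label{sec:fixed}

In \cite{MKWS} the target is defined as the fixed point of the system
\begin{equation}\label{eq:ode}
(a/\mu)\,\dot x=h(x,p)-x,\qquad \dot p=g(x)-p.
\end{equation}
We use only the equations $x=h(x,p)$ and $p=g(x)$ for that point.

\begin{definition}
A load $x$ is a \emph{stochastic user equilibrium} for the toll $p$ if $x=h(x,p)$. A \emph{perturbed socially optimal load} minimizes $\sum_i f_i(y_i)$ over all $y\ge0$ with $\sum_iy_i=D$, where
\[
f_i(s):=\beta s\,\ell_i(s)+s\log s,\qquad f_i(0):=0.
\]
\end{definition}

This is the objective of \cite{MKWS} multiplied by $\beta$, so that $\beta=0$ is allowed.

\begin{theorem}\label{thm:fixed}
The system \eqref{eq:ode} has exactly one fixed point $(\bar x,\bar p)$. Its toll is $\bar p_i=\bar x_i\ell_i'(\bar x_i)$. Its load $\bar x$ is the unique stochastic user equilibrium for $\bar p$ and the unique perturbed socially optimal load.
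\end{theorem}

The reason is that $x=h(x,g(x))$ says that the loads sum to $D$ and the derivatives $f_i'(x_i)$ share a common value. That value solves one monotone scalar equation.

\subsection{Convergence}\label{sec:conv}

Let $\mathcal E(n):=\|X(n)-\bar x\|^2+\|P(n)-\bar p\|^2$.

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:model}, there are constants $C$ and $\epsilon_0$ such that, for all $\mu,a\in(0,1]$ and all initial values,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\E\,\mathcal E(n)\le C(1+\sigma^2)\Bigl(\mu+\frac a\mu\Bigr).
\end{equation}
If $\mu\le\epsilon_0$ and $a/\mu\le\epsilon_0$, then also
\begin{equation}\label{eq:sharp}
\limsup_{n\to\infty}\E\,\mathcal E(n)\le C\sigma^2\mu.
\end{equation}
In each case and for every $\delta>0$, $\limsup_n\Pr(\mathcal E(n)\ge\delta)$ is at most the right-hand side divided by $\delta$.
\end{theorem}

The bound \eqref{eq:main} and its probability version are \cite[Theorem 3.8]{MKWS}. The proof has three parts.

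\medskip
\noindent\emph{Part 1: Removing the noise.} Let $G:=1+\max_ig_i(B)$ and $\Omega:=[0,B]^R\times[-G,G]^R$. Let $b>0$ be the least value that any $h_i$ takes on $\Omega$. Since $(\bar x,\bar p)\in\Omega$ and $\bar x=h(\bar x,\bar p)$, we have $\bar x\in[b,D]^R$.

\begin{lemma}\label{lem:noise}
There is a deterministic $n_0$ such that $(X(n),P(n))\in\Omega$ for all $n\ge n_0$. Define
\[
Y(n_0):=\bar x,\qquad Y^+:=(1-\mu)Y+\mu\,h(X,P),\qquad z:=\|X-Y\|_\infty.
\]
Then $Y(n)\in[b,D]^R$ for all $n\ge n_0$, and $\limsup_n\E\,z(n)^2\le2RB^2\sigma^2\mu$.
\end{lemma}

The recursion for $Y$ evaluates $h$ at the true state. The nonlinearity therefore cancels in $X-Y$, which obeys a linear recursion. From now on $n\ge n_0$.

\medskip
\noindent\emph{Part 2: The dynamics as averaging.} Define the toll errors and the cost errors by
\[
q_i:=P_i-\bar p_i,\qquad u_i:=\bigl(\ell_i(Y_i)+P_i\bigr)-\bigl(\ell_i(\bar x_i)+\bar p_i\bigr).
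\]

\begin{lemma}\label{lem:avg}
There is a constant $K\ge1$ such that, at every step and for every $i$, we have $|Y_i-\bar x_i|\le K|u_i-q_i|$ and
\begin{align}
q_i^+&=(1-a)q_i+a\kappa_i(u_i-q_i)+a\eta_i,\label{eq:q}\\
u_i^+&=u_i+\mu\alpha_i(\theta-u_i)+\mu\gamma_i(q_i-u_i)+\mu\eta_i'+(q_i^+-q_i),\label{eq:u}
\end{align}
for some state-dependent numbers that satisfy
\[
|\theta|\le\|u\|_\infty,\qquad \kappa_i,\alpha_i\in[0,K],\qquad \gamma_i\in[1/K,K],\qquad |\eta_i|,|\eta_i'|\le Kz.
\]
\end{lemma}

The proof writes each increment of a monotone function as a slope times the increment of its argument. The term with $\alpha_i$ comes from route choice, and the term with $\gamma_i$ comes from discharge.

\medskip
\noindent\emph{Part 3: Two scalar inequalities.} Let
\[
Q:=\|q\|_\infty,\qquad W:=\max\{\|u\|_\infty-Q,\,0\}.
\]

\begin{lemma}\label{lem:scalar}
If $a,\mu\le1/(2K)$, then on every sample path
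\begin{align}
Q^+&\le(1-a)Q+aK(W+z),\label{eq:Q}\\
W^+&\le(1-\mu/K)W+\mu Kz+6aK(Q+W+z).\label{eq:W}
\end{align}
\end{lemma}

This is the triangle inequality applied to \eqref{eq:q} and \eqref{eq:u}. The point of $W$ is that it contracts at the fast rate $\mu/K$, while $Q$ feeds into it only at a rate of order $a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\epsilon_0:=1/(24K^3)$, and suppose first that $\mu\le\epsilon_0$ and $a/\mu\le\epsilon_0$. For $V=Q,W,z$, let $V_*:=\limsup_n(\E\,V(n)^2)^{1/2}$, which is finite by Lemma~\ref{lem:noise}. Take $L^2$ norms in \eqref{eq:Q} and \eqref{eq:W}, pass to the upper limit and rearrange:
\[
Q_*\le K(W_*+z_*),\qquad W_*\le K^2z_*+6K^2\,\frac a\mu\,(Q_*+W_*+z_*).
\]
By the first inequality, $Q_*+W_*+z_*\le2K(W_*+z_*)$. The second then gives $W_*\le K^2z_*+\frac12(W_*+z_*)$. Hence $W_*\le3K^2z_*$ and $Q_*\le4K^3z_*$. Now \eqref{eq:sharp} follows, because
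\[
\|P-\bar p\|_\infty=Q,\qquad \|X-\bar x\|_\infty\le z+K(2Q+W),\qquad z_*^2\le2RB^2\sigma^2\mu.
\]
This also proves \eqref{eq:main} for these stepsizes. For all other stepsizes $\mu+a/\mu>\epsilon_0$, and \eqref{eq:main} holds with any $C\ge\operatorname{diam}(\Omega)^2/\epsilon_0$, since $\mathcal E(n)\le\operatorname{diam}(\Omega)^2$ for $n\ge n_0$. The probability bounds are Markov's inequality.
\end{proof}

The next observation is not needed for the proof. It shows that \eqref{eq:sharp} has the right order.

\begin{proposition}\label{prop:lower}
If the arrivals are independent of the discharges, then for all stepsizes
\[
\liminf_{n\to\infty}\E\|X(n)-\bar x\|^2\ge\frac{D^2}{2R^2}\,\sigma^2\mu.
\]
\end{proposition}

The right-hand side is at least $\Var(\zeta)/(2R^2\mu)$. A bound of order $\mu+a/\mu$ therefore requires the arrival noise to shrink with $\mu$, as it does when $D$ and $\sigma$ are fixed.

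\section{Conclusions and Future Work}\label{sec:conclusion}

Written in terms of costs and tolls, the scheme of \cite{MKWS} is a perturbed averaging iteration in which the toll errors are also pulled toward zero. This gives its error bound in a few elementary steps. For small $\mu$, a fixed ratio between the two stepsizes is enough to reach mean-square error $O(\mu)$.

The argument has two limits. When $a/\mu>\epsilon_0$ it gives only boundedness, which is all that \eqref{eq:main} asserts for $a/\mu$ of order one. It also uses that the links are parallel, so that a higher cost on one link never lowers the inflow to another. Networks with overlapping routes would need a replacement for Lemma~\ref{lem:avg}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:fixed}}
A pair $(x,p)$ is a fixed point if and only if $p=g(x)$ and $x=h(x,g(x))$. Taking logarithms, the second equation holds if and only if all $x_i>0$, $\sum_ix_i=D$, and the numbers
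\[
f_i'(x_i)=\beta\bigl(\ell_i(x_i)+g_i(x_i)\bigr)+\log x_i+1
\]
have a common value $\tau$. Each $f_i'$ is a continuous increasing bijection from $(0,\infty)$ to $\R$. So $\tau\mapsto\sum_i(f_i')^{-1}(\tau)$ is an increasing bijection from $\R$ to $(0,\infty)$, and takes the value $D$ exactly once. This gives the unique fixed point. With $g_i(x_i)$ replaced by $\bar p_i$, the same argument shows that $x=h(x,\bar p)$ has only one solution.

Since $f_i$ is strictly convex, $f_i(y_i)\ge f_i(\bar x_i)+\tau(y_i-\bar x_i)$ for $y_i\ge0$, with equality only at $y_i=\bar x_i$. Summing over $i$ shows that $\bar x$ is the unique minimizer subject to $\sum_iy_i=D$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
From $0\le X_i^+\le(1-\underline\mu)X_i+\bar\lambda$ we get
\[
0\le X_i(n)\le(1-\underline\mu)^nX_i(0)+\bar\lambda/\underline\mu.
\]
So the loads, and with them the tolls, have deterministic bounds, and $X_i(n)\le B$ from a deterministic time on. After that time $|P_i^+|\le(1-a)|P_i|+a(G-1)$, which yields $n_0$. For $n\ge n_0$ we have $h(X,P)\in[b,D]^R$, so $Y$ stays in this convex set.

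By \eqref{eq:M}, $Z:=X-Y$ satisfies $Z^+=(1-\mu)Z+\mu M^+$. Since $h_i$ and $X_i$ lie in $[0,B]$, we have $\E\|M^+\|^2\le2RB^2\sigma^2$. Since $M^+$ has mean zero given the past,
\[
\E\|Z^+\|^2=(1-\mu)^2\,\E\|Z\|^2+\mu^2\,\E\|M^+\|^2\le(1-\mu)\,\E\|Z\|^2+2RB^2\sigma^2\mu^2.
\]
Iterate this inequality and use $z\le\|Z\|$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}
Choose a constant $L\ge\max(1,\beta D)$ such that, for every $i$:
\begin{itemize}
\item the difference quotients of $\ell_i$ on $[b,D]$ lie in $[1/L,L]$;
\item those of $g_i$ between $\bar x_i$ and points of $[0,B]$ lie in $[0,L]$;
\item $h_i$ is $L$-Lipschitz on $\Omega$ for the maximum norm.
\end{itemize}
This is possible because $\ell_i$ is convex with $\ell_i'(b)>0$, $g_i$ is nondecreasing and Lipschitz near $\bar x_i$, and $h$ is continuously differentiable. Put $K:=L^2$.

Since $u_i-q_i=\ell_i(Y_i)-\ell_i(\bar x_i)$, there is $r_i\in[1/L,L]$ with
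\begin{equation}\label{eq:r}
Y_i-\bar x_i=r_i(u_i-q_i).
\end{equation}
This proves the first claim. Next, for some $k_i\in[0,L]$,
\[
g_i(X_i)-\bar p_i=k_i(X_i-\bar x_i)=k_ir_i(u_i-q_i)+k_i(X_i-Y_i).
\]
Substituting in \eqref{eq:P} gives \eqref{eq:q}, with $\kappa_i=k_ir_i$ and $\eta_i=k_i(X_i-Y_i)$.

Because $\bar x=h(\bar x,\bar p)$, the logit rule can be written as
\[
h_i(Y,P)=\frac{\bar x_i\,e^{-\beta u_i}}{\sum_j(\bar x_j/D)\,e^{-\beta u_j}}.
\]
The denominator is a weighted average of the numbers $e^{-\beta u_j}$, so it equals $e^{-\beta\theta}$ for some $\theta$ with $|\theta|\le\|u\|_\infty$. By the mean value theorem,
\begin{equation}\label{eq:w}
h_i(Y,P)-\bar x_i=\bar x_i\bigl(e^{\beta(\theta-u_i)}-1\bigr)=w_i(\theta-u_i),
\end{equation}
where $w_i$ is $\beta$ times a number between $\bar x_i$ and $h_i(Y,P)$. Thus $0\le w_i\le\beta D\le L$. Finally, for some $s_i\in[1/L,L]$,
\begin{align*}
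(u_i^+-q_i^+)-(u_i-q_i)&=\ell_i(Y_i^+)-\ell_i(Y_i)=\mu s_i\bigl(h_i(X,P)-Y_i\bigr)\\
&=\mu s_i\bigl[w_i(\theta-u_i)+r_i(q_i-u_i)+h_i(X,P)-h_i(Y,P)\bigr],
\end{align*}
by \eqref{eq:r} and \eqref{eq:w}. This is \eqref{eq:u}, with $\alpha_i=s_iw_i$, $\gamma_i=s_ir_i$ and $\eta_i'=s_i(h_i(X,P)-h_i(Y,P))$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
We have $|q_i|\le Q$ and $|u_i|,|\theta|\le Q+W$. The weights $1-a-a\kappa_i$ and $1-\mu\alpha_i-\mu\gamma_i$ are nonnegative, since $a,\mu\le1/(2K)$. So \eqref{eq:q} gives
\[
|q_i^+|\le(1-a-a\kappa_i)Q+a\kappa_i(Q+W)+aKz,
\]
which implies \eqref{eq:Q}. It also gives
\[
\Delta:=\|q^+-q\|_\infty\le a\bigl(Q+K(2Q+W)+Kz\bigr)\le3aK(Q+W+z).
\]
In the same way, \eqref{eq:u} gives
\[
|u_i^+|\le(1-\mu\gamma_i)(Q+W)+\mu\gamma_iQ+\mu Kz+\Delta\le Q+(1-\mu/K)W+\mu Kz+\Delta.
\]
As $Q\le Q^++\Delta$, we obtain $\|u^+\|_\infty-Q^+\le(1-\mu/K)W+\mu Kz+2\Delta$. The right-hand side is nonnegative, so it also bounds $W^+$. This proves \eqref{eq:W}. \qed

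\subsection{Proof of Proposition~\ref{prop:lower}}
Let $S:=\sum_iX_i-D$ and $N^+:=\sum_iM_i^+$. Since $\sum_ih_i=D$, \eqref{eq:M} and independence give
\[
S^+=(1-\mu)S+\mu N^+,\qquad \E(N^+)^2=D^2\Var(\zeta/\lambda)+\E\|X\|^2\,\Var(\xi_1/\mu).
\]
The first identity shows that $\E S(n)\to0$. Hence $\liminf_n\E\|X(n)\|^2\ge D^2/R$, and so $\liminf_n\E N(n)^2\ge D^2\sigma^2/R$. Now $\E(S^+)^2=(1-\mu)^2\E S^2+\mu^2\E(N^+)^2$ and $1-(1-\mu)^2\le2\mu$ give $\liminf_n\E S(n)^2\ge D^2\sigma^2\mu/(2R)$. Finally, $\|X-\bar x\|^2\ge S^2/R$. \qed

\end{document}
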